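\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{pro}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{de}[teo]{Definition}
\newtheorem{con}[teo]{Condition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}_+}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\bf Uniform in time propagation of chaos for General Balls into Bins dynamics: a criterion and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the General Repeated Balls into Bins process each non-empty bin among $L$ releases one ball per step, and an exchangeable random rule redistributes these balls. Under a two-bin chaoticity condition on the rule, Cancrini and Posta proved that, on a bounded time interval, the empirical measure deviates by a fixed amount from the law of a nonlinear process with probability $O(L^{-1/2})$. We improve this to $O(1/L)$, up to the initial error, and we treat unbounded times. Suppose also that the number of arrivals at a bin has a bounded moment of order $p>2$ and vanishes with probability bounded below, and that the nonlinear process is asymptotically stable. Then, for initial data close in Wasserstein distance, the probability of a deviation during $[s,s+T]$ is $O((T+\min\{s,L^{1/(p-1)}\})/L)$ uniformly in $s$ and $T$, and the invariant measures are chaotic. For each $p>2$ some rule attains this bound, while for $p=2$ uniform propagation of chaos can fail. Stability is necessary when the finite chains are ergodic. We prove it for stochastically monotone arrival laws at every density (below one, for Bernoulli arrivals).
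\end{abstract}

\section{Introduction}

Particle systems with parallel updates model networks whose components share a clock. They are seldom reversible and their invariant measures are seldom explicit, so one describes them through \emph{propagation of chaos} \cite{Sz}: in a large system a component behaves like a nonlinear Markov chain, independently of the others. This description gives information on the equilibrium if its error can be controlled for all times.

We study the \emph{General Repeated Balls into Bins} (GRBB) process of Cancrini and Posta \cite{CP}. At each step one ball leaves each non-empty bin among $L$, and an exchangeable random rule puts these balls back. Their hypothesis is that the numbers of balls received by two bins are independent up to $O(1/L)$ in total variation, with a limit law that is a Lipschitz function of the state. Let $Q_L(t)$ be the empirical measure of the loads and $Q(t)$ the law of the nonlinear process. Theorem~2.5 of \cite{CP} states that, for fixed $T$ and $\delta$, the probability that $\|Q_L(t)-Q(t)\|>\delta$ for some $t\le T$ is $O(L^{-1/2})$, provided the analogous bound holds initially. That paper leaves open uniformity in time, chaos at equilibrium and the improvement of the rate. It proves convergence of the nonlinear process for densities below one.

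More is known when the balls move independently and uniformly, the case introduced in \cite{BCNPP}. See \cite{CP19} for propagation of chaos, \cite{CP20} for the mixing time and \cite{LS} for the maximum load. For such routing, asymptotic independence at equilibrium is the Poisson hypothesis of queueing theory \cite{St,PRSV}, and the relaxation of the analogous zero-range process is studied in \cite{Gr}. For general mean field models, the passage from an attracting fixed point to the stationary regime is classical, see \cite{BLB}. Rates are obtained in \cite{GLM} for synchronous models with finitely many local states and conditionally independent moves. These results do not cover the GRBB process, where only pairs of bins are controlled. A step of probability $1/L$ may then pile a positive fraction of the balls into a few bins, and the piles last a long time.

We determine the exact cost of this effect. Assume that the number of arrivals at a bin has a bounded $p$-th moment, $p>2$, and vanishes with probability bounded below. If the nonlinear process is stable and the initial data are close in Wasserstein distance, we prove in Theorem~\ref{teo:main} that
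\[
 \PP\Big(\max_{s\le t\le s+T}\|Q_L(t)-Q(t)\|>\delta\Big)\le C\,\frac{T+\min\{s,L^{1/(p-1)}\}}{L},
\]
with $C$ independent of $s$, $T$ and $L$. Thus the bound is $CT/L$ on $[0,T]$, and it is $CL^{-(p-2)/(p-1)}$ at any single time and at equilibrium. For every $p>2$ one rule satisfies the matching lower bound for all $s$ and $T$, up to truncation at one. For $p=2$ uniform propagation of chaos can fail. Stability is not automatic, and it is necessary if the finite chains are ergodic. It holds for monotone arrival laws at all densities, except that Bernoulli arrivals require density below one. Finally, under the thinning condition of \cite{CP}, negative pair dependence and moments of order $p>9$, we bound $\sup_t\EE\|Q_L(t)-Q(t)\|$ by a multiple of the initial error plus $L^{-1/2}$.

The main step is an estimate of the number of balls in high bins. For a single sequence with negative drift, the threshold $p>2$ is due to Pemantle and Rosenthal \cite{PR}. Here we need a sharp deviation bound for an average of $L$ dependent queues. We obtain it from test functions whose scale varies with time, the conservation law, and Freedman's martingale estimate \cite{Fr}.

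Section~\ref{sec:main} contains the definitions and the main theorem. In Section~\ref{sec:ex} we treat the classical occupancy statistics and the examples showing sharpness. Section~\ref{sec:eq}, which does not depend on Section~\ref{sec:ex}, concerns the long time behavior of the nonlinear process and the mean error.

\section{Construction and main result}
\label{sec:main}

Let $\Z=\{0,1,\dots\}$ and $\N=\{1,2,\dots\}$. Let $\cP$ be the set of probability measures on $\Z$, with the distance $\|q-q'\|=\frac12\sum_n|q(n)-q'(n)|$. If $X$ has law $q$, we write $q^-$ for the law of $(X-1)_+$ and put
\[
 \bar q(n):=\PP(X\ge n),\qquad \alpha(q):=\bar q(1),\qquad m_q:=\EE X,\qquad H_K(q):=\EE(X-K)_+.
\]
The Wasserstein distance between laws with finite mean is
\[
 W(q,q'):=\sum_{n\ge1}|\bar q(n)-\bar q'(n)|.
\]
It dominates $\|q-q'\|$, $|m_q-m_{q'}|$ and $|H_K(q)-H_K(q')|$. Convergence in $W$ amounts to convergence in total variation together with convergence of the means.

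For a vector $z=(z_x)_{x\le L}$, $L\ge2$, let $\av{z}:=L^{-1}\sum_xz_x$. The empirical measure of $\xi\in\Z^L$ is $\rho_L(\xi):=L^{-1}\sum_x\delta_{\xi_x}$. Given $q\in\cP$, let $\xi^{L,q}$ be a configuration in which, for each $n\geq1$, exactly $\lfloor L\bar q(n)\rfloor$ bins hold at least $n$ balls. Then $\rho_L(\xi^{L,q})\to q$ in total variation, and also in $W$ if $m_q<\infty$. Constants never depend on $L$, and the value of $C$ may change from line to line.

\subsection{Propagation of chaos on bounded time intervals}

\begin{de}
A \emph{rule} assigns to each $L$ and each $q\in\rho_L(\Z^L)$ a random vector $B^{L,q}\in\Z^L$ with $\av{B^{L,q}}=\alpha(q)$. The GRBB process is the Markov chain
\[
 \eta_x(t+1)=(\eta_x(t)-1)_++B_x(t),\qquad x=1,\dots,L,
\]
where, given the past, $B(t)$ is distributed as $B^{L,Q_L(t)}$, and $Q_L(t):=\rho_L(\eta(t))$.
\end{de}

We write $\PP_\xi$ for the law of the chain started at $\xi$, and $\alpha_t:=\alpha(Q_L(t))$. The symbols $\PP_t,\EE_t,\Var_t$ indicate conditioning on $\eta(0),\dots,\eta(t)$. The next condition collects the assumptions made on the rule in \cite[Theorem~2.5]{CP}.

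\begin{con}
\label{con:pair}
The vectors $B^{L,q}$ are exchangeable. There are a Lipschitz map $q\mapsto\mu^q$ of $\cP$ into itself and a constant $C_0$ such that the law $\nu_L^q$ of $(B_1^{L,q},B_2^{L,q})$ satisfies $\|\nu_L^q-\mu^q\otimes\mu^q\|\le C_0/L$ for all $L$ and all $q\in\rho_L(\Z^L)$.
\end{con}

\begin{de}
Let $Fq:=q^-*\mu^q$. The \emph{nonlinear process} with initial law $q$ is the queue which at time $t$ serves one customer, if any, and receives an independent batch with law $\mu^{F^tq}$. Its law at time $t$ is $F^tq$.
\end{de}

\begin{lemma}
\label{lem:var}
Assume Condition~\ref{con:pair}. If each of the functions $g_1,\dots,g_L$ on $\Z$ takes values in an interval of length $M$, then
\[
 \EE\Big(\frac1L\sum_x\big[g_x(B_x^{L,q})-\mu^q(g_x)\big]\Big)^2\le\frac{(1+2C_0)M^2}{L}.
\]
\end{lemma}

\begin{proof}
Expand the square of the sum. A diagonal term is at most $M^2$. An off-diagonal term is bounded by $M^2$ and has mean zero under $\mu^q\otimes\mu^q$, so its expectation is at most $2C_0M^2/L$.
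\end{proof}

Our first result shows that the rate in \cite{CP} improves with no new hypothesis on the rule.

\begin{teo}
\label{teo:fin}
Assume Condition~\ref{con:pair}. Fix $T\in\N$, $\delta>0$ and $\mathcal K\subset\cP$ such that $\{F^tq\colon q\in\mathcal K,\ t\le T\}$ is tight, for instance a single measure. There are $\delta',C>0$ such that, for every $q\in\mathcal K$ and every initial distribution,
\[
 \PP\Big(\max_{t\le T}\|Q_L(t)-F^tq\|>\delta\Big)\le\PP\big(\|Q_L(0)-q\|>\delta'\big)+\frac CL.
\]
\end{teo}

\begin{proof}
The map $F$ is $\Lambda$-Lipschitz for some $\Lambda\ge1$. Put $\delta':=\delta\Lambda^{-T}/(2T+1)$, and choose $K$ with $\overline{F^tq}(K)\le\delta'$ for all $q\in\mathcal K$ and $t\le T$. Let
\[
 E_t:=\sum_{n<K}\big|Q_L(t+1)(n)-(FQ_L(t))(n)\big|.
\]
Lemma~\ref{lem:var} with $g_x(k)=\ind((\eta_x(t)-1)_++k=n)$ gives $\EE E_t^2\le CK^2/L$. Hence $E_t\le\delta'$ for all $t<T$, except with probability $C/L$. Since $\|q'-q''\|=\sum_n(q'(n)-q''(n))_+$, splitting this sum at $K$ gives
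\[
 \|F^{t+1}q-Q_L(t+1)\|\le\delta'+E_t+\Lambda\|F^tq-Q_L(t)\|.
\]
If the initial distance and all the $E_t$ are at most $\delta'$, the distance at time $t\le T$ is at most $(2t+1)\Lambda^t\delta'\le\delta$.
\end{proof}

\subsection{Propagation of chaos at all times}

From now on we fix a density $r>0$.

\begin{con}
\label{con:mom}
\emph{(a)} For a given $p>2$, $\sup_{L,q}\EE[(B_1^{L,q})^p]<\infty$.

\noindent\emph{(b)} For some $R>r$, $\kappa:=\inf\{\mu^q(0)\colon m_q\le R\}>0$.
\end{con}

By exchangeability $\EE B_1^{L,q}=\alpha(q)$. Approximating any $q\in\cP$ by empirical measures, we see from Condition~\ref{con:pair} and (a) that the laws $\mu^q$ have uniformly bounded $p$-th moments and mean $\alpha(q)$. Thus $F$ preserves the mean, and Theorem~\ref{teo:fin} applies to $\mathcal K_R:=\{q\colon m_q\le R\}$. Moreover $\mu^q(0)\ge1-\alpha(q)\ge1-m_q$, so (b) is automatic if $r<1$.

\begin{de}
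The nonlinear process is \emph{stable at density $r$} if there is $\pi\in\cP$ such that $\|F^{t_j}q_j-\pi\|\to0$ whenever $t_j\to\infty$ and $q_j$ converges in $W$ to a law with mean $r$.

Chaos \emph{propagates uniformly at density $r$} if $\sup_t\PP_{\xi^L}(\|Q_L(t)-F^tq\|>\delta)\to0$ as $L\to\infty$ whenever $\delta>0$, $m_q=r$ and $W(\rho_L(\xi^L),q)\to0$.
\end{de}

Stability involves no speed of convergence. For $s,T\in\Z$ define
\[
 \eps_L(s,T):=\frac{T+\min\{s,L^{1/(p-1)}\}}{L}.
\]

\begin{teo}
\label{teo:main}
Assume Conditions~\ref{con:pair} and~\ref{con:mom}, and let the nonlinear process be stable at density $r$, with limit $\pi$. Let $m_q=r$ and $\delta>0$. There are $\delta',C>0$ such that the following holds for every $L$.
\begin{enumerate}
\item If $W(\rho_L(\xi),q)\le\delta'$, then for all $s,T\in\Z$
\begin{equation}
\label{eq:main}
 \PP_\xi\Big(\max_{s\le t\le s+T}\|Q_L(t)-F^tq\|>\delta\Big)\le C\eps_L(s,T).
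\end{equation}
In particular chaos propagates uniformly at density $r$.
\item If the law of $\eta$ is invariant for the process with $N$ balls and $|N/L-r|\le\delta'$, then
\[
 \PP\big(\|\rho_L(\eta)-\pi\|>\delta\big)\le CL^{-(p-2)/(p-1)}.
\]
\end{enumerate}
\end{teo}

The proof occupies the next two subsections. We first give the converse. A finite chain is called \emph{ergodic} if its law converges to a limit independent of the starting point.

\begin{pro}
\label{pro:nec}
Assume Condition~\ref{con:pair}, and let the process with $\lfloor rL\rfloor$ balls be ergodic for every $L$. If chaos propagates uniformly at density $r$, then the nonlinear process is stable at density $r$.
\end{pro}

\begin{proof}
Let $m_q=m_{q'}=r$ and $\delta>0$. Adding $o(L)$ balls to $\xi^{L,q}$ and $\xi^{L,q'}$, we obtain configurations with $\lfloor rL\rfloor$ balls whose empirical measures converge in $W$ to $q$ and $q'$. Fix a large $L$ and let $\Pi$ be the limit law of $Q_L(t)$, which is the same for both. For all large $t,t'$, the closed $\delta$-neighborhoods of $F^tq$ and $F^{t'}q'$ have $\Pi$-measure greater than $1/2$, so they intersect. As $\delta$ is arbitrary and $\cP$ is complete, all trajectories with mean $r$ converge to the same $\pi$.

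Now let $W(q_j,q)\to0$ and $t_j\to\infty$. By Theorem~\ref{teo:fin} there are $L_j\uparrow\infty$ and configurations $\xi^{L_j}$ such that
\[
 W(\rho_{L_j}(\xi^{L_j}),q_j)\le1/j,\qquad
 \PP_{\xi^{L_j}}\big(\|Q_{L_j}(t_j)-F^{t_j}q_j\|>1/j\big)\le1/j.
\]
Their empirical measures converge in $W$ to $q$. Uniform propagation of chaos then gives $\|F^{t_j}q_j-F^{t_j}q\|\to0$, and hence $F^{t_j}q_j\to\pi$.
\end{proof}

\subsection{The number of balls in high bins}
\label{sec:high}

In this subsection Conditions~\ref{con:pair} and~\ref{con:mom} hold, and the process starts from any $\xi$ with $\av\xi\le R$. Stability is not used. The constants depend neither on $\xi$ nor on time.

A non-empty bin has drift $-(1-\alpha_t)$, so we first show that many bins are empty. Put $t_0:=\lceil2R\rceil$ and $c:=\kappa^{t_0}/16$. If $m_q\le R$, then $q([0,t_0])\ge1/2$ and $(Fq)([0,k-1])\ge\kappa\,q([0,k])$ for $k\ge1$. Since $F$ preserves the mean,
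\begin{equation}
\label{eq:empty}
 \alpha(F^tq)\le1-8c\qquad(m_q\le R,\ t\ge t_0).
\end{equation}
Call the time $t$ \emph{crowded} if $\alpha_t>1-4c$. Theorem~\ref{teo:fin}, applied to $\mathcal K_R$, gives
\begin{equation}
\label{eq:crowd}
 \PP_{t-t_0}(t\text{ is crowded})\le C_1/L\qquad(t\ge t_0).
\end{equation}
The drift lost at crowded times is recorded by
\[
 D_0:=0,\qquad D_{t+1}:=(D_t+2c-1+\alpha_t)_+.
\]

\begin{lemma}
\label{lem:debt}
For all large $L$, all $t$ and all integers $j\ge2t_0$, $\PP_\xi(D_t>j)\le L^{-j/(4t_0)}$.
\end{lemma}

\begin{proof}
We have $D_t=\max_{0\le u\le t}\sum_{i=t-u}^{t-1}(2c-1+\alpha_i)$. Each summand is at most $2c\le1$, and is at most $-2c$ if $i$ is not crowded. If $D_t>j$, then in some interval $[t-u,t)$, with $u>j$, the crowded times outnumber the others by more than $j$. This interval contains at least $u/2$ crowded times $i\ge t_0$.

Any given set of at least $u/2$ times contains at least $u/(2t_0)$ that are congruent modulo $t_0$. Using \eqref{eq:crowd} along these, and summing over the sets, we get
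\[
 \PP_\xi(D_t>j)\le\sum_{u>j}2^u(C_1/L)^{u/(2t_0)}.
\]
For large $L$ we have $2(C_1/L)^{1/(2t_0)}\le L^{-1/(4t_0)}\le1/2$, and the lemma follows.
\end{proof}

Define
\[
 h_x(t):=(\xi_x-ct)_+,\quad \zeta_x(t):=(\eta_x(t)-h_x(t)-D_t-1)_+,\quad Y_x(t):=B_x(t)-\alpha_t-c.
\]
Then $\zeta_x(0)=0$, $\av{\zeta(t)}\le R$, $\EE_tY_x(t)=-c$ and
\begin{equation}
\label{eq:lind}
 \zeta_x(t+1)\le(\zeta_x(t)+Y_x(t))_+.
\end{equation}
If $\eta_x(t)\ge1$, this follows from $h_x(t+1)\ge h_x(t)-c$ and $D_{t+1}\ge D_t+2c-1+\alpha_t$. If $\eta_x(t)=0$, the last inequality gives $\zeta_x(t+1)\le(B_x(t)-\alpha_t-2c)_+$.

For real $\ell\ge1$ and $z$ we use the test functions
\[
 f_\ell(z):=\int_0^{z_+}\min\{y/\ell,1\}^{p-1}\,dy.
\]
They are convex, nondecreasing and $1$-Lipschitz in $z$, and nonincreasing in $\ell$. With $b:=c/2$, for $z\ge0$ they satisfy
\begin{equation}
\label{eq:f}
 f_\ell(z)\ge(z-\ell)_+,\qquad f'_\ell(z)\le z/\ell,\qquad f_\ell(z)-bf'_\ell(z)\le f_{\ell+b}(z).
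\end{equation}
The last bound holds because $-\partial_\ell f_\ell(z)=(1-1/p)\min\{z/\ell,1\}^p\le f'_\ell(z)$ and $f'_\ell(z)$ is nonincreasing in $\ell$. Set
\begin{gather*}
 \Phi_\ell(t):=\av{f_\ell(\zeta(t))},\qquad U_M(t):=\av{(B(t)-M)_+}\quad(M\in\N),\\
 \Delta_\ell(t):=\av{f_\ell(\zeta(t)+Y(t))}-\EE_t\av{f_\ell(\zeta(t)+Y(t))}.
\end{gather*}
Conservation of the balls gives $U_M(t)=\alpha_t-\av{B(t)\wedge M}$. By the moment bound and Lemma~\ref{lem:var},
\begin{equation}
\label{eq:U}
 \EE_tU_M(t)\le C/M,\qquad\Var_tU_M(t)\le CM^2/L.
\end{equation}

\begin{lemma}
Let $\beta:=\min\{p-1,2\}>1$. For all $\ell\ge1$, $M\in\N$ and $t\ge0$,
\begin{align}
 \Phi_\ell(t+1)&\le\Phi_{\ell+b}(t)+C\ell^{1-p}+\Delta_\ell(t),\label{eq:drift}\\
 \Delta_\ell(t)&\le U_M(t)+(M+1)(R+M)/\ell,\label{eq:jump}\\
 \EE_t\Delta_\ell(t)^2&\le C\min\big\{L^{-1/2},\ \ell^{-\beta}+(L\ell)^{-1}\big\}.\label{eq:qv}
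\end{align}
\end{lemma}

\begin{proof}
We omit $t$ from the variables. Let $\Gamma_x:=f_\ell(\zeta_x+Y_x)-f_\ell(\zeta_x)-f'_\ell(\zeta_x)Y_x$, so that $0\le\Gamma_x\le|Y_x|$. Since $f''_\ell(y)=(p-1)\ell^{1-p}y^{p-2}$ on $(0,\ell)$ and $f''_\ell=0$ outside $[0,\ell]$, Taylor's formula gives
\begin{equation}
\label{eq:rem}
 \EE_t\Gamma_x\le C\ell^{1-p}\,\EE_t\big[(\zeta_x\wedge\ell+|Y_x|)^{p-2}Y_x^2\big]\le C\ell^{1-p}\big(1+(\zeta_x\wedge\ell)^{p-2}\big).
\end{equation}
As $Cz^{p-2}\le bz^{p-1}+C'$ for $z\ge0$, the right side is at most $bf'_\ell(\zeta_x)+C\ell^{1-p}$. Therefore
\[
 \EE_tf_\ell(\zeta_x+Y_x)\le f_\ell(\zeta_x)-bf'_\ell(\zeta_x)+C\ell^{1-p},
\]
and \eqref{eq:drift} follows from \eqref{eq:lind} and \eqref{eq:f}.

By convexity $\EE_tf_\ell(\zeta_x+Y_x)\ge f_\ell(\zeta_x)-\zeta_x/\ell$. On the other hand,
\[
 f_\ell(\zeta_x+Y_x)\le f_\ell(\zeta_x+M)+(B_x-M)_+\le f_\ell(\zeta_x)+\frac{M(\zeta_x+M)}{\ell}+(B_x-M)_+.
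\]
Subtracting and averaging gives \eqref{eq:jump}.

For the first bound in \eqref{eq:qv}, replace each $B_x$ by $B_x\wedge M$ in $\av{f_\ell(\zeta+Y)}$. The change is at most $U_M$, and by Lemma~\ref{lem:var} the new average has conditional variance at most $CM^2/L$. By \eqref{eq:U}, $\EE_t\Delta_\ell^2\le C(M^2/L+M^{-2})$. Take $M=\lceil L^{1/4}\rceil$.

For the second bound, $\Delta_\ell$ is the centered version of $\av{f'_\ell(\zeta)B}+\av\Gamma$. Conditionally, the $B_x$ are exchangeable with a fixed sum, so their covariances are nonpositive. Hence
\[
 \Var_t\av{f'_\ell(\zeta)B}\le\frac CL\av{f'_\ell(\zeta)^2}\le\frac{CR}{L\ell}.
\]
Also $0\le\av\Gamma\le\av{|Y|}\le3$. Using \eqref{eq:rem} and $(z\wedge\ell)^{p-2}\le(1+z)\ell^{(p-3)_+}$, we obtain $\Var_t\av\Gamma\le3\EE_t\av\Gamma\le C\ell^{-\beta}$.
\end{proof}

Because $p>2$, iteration of \eqref{eq:drift} gives, for $K\ge1$ and $0\le s_0\le t$,
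\begin{equation}
\label{eq:iter}
 \Phi_K(t)\le\Phi_{K+b(t-s_0)}(s_0)+C_2K^{2-p}+\sum_{u=s_0}^{t-1}\Delta_{K+b(t-1-u)}(u).
\end{equation}
Taking $s_0=0$ we find
\begin{equation}
\label{eq:mean}
 \sup_t\EE\,\Phi_K(t)\le C_2K^{2-p}.
\end{equation}

\begin{pro}
\label{pro:high}
For every $a>0$ there are $K,C$ such that, for all $\xi$ with $\av\xi\le R$ and all $s,T\in\Z$,
\[
 \PP_\xi\Big(\max_{s\le t\le s+T}\av{(\eta(t)-h(t)-2K)_+}>3a\Big)\le C\eps_L(s,T).
\]
\end{pro}

\begin{proof}
The event is empty if $s+T=0$. Otherwise $\eps_L(s,T)\ge1/L$, so we may assume that $L$ is large and $T\le L$. Put
\[
 \tau:=\lceil L^{1/(p-1)}\rceil,\qquad s_0:=(s-\tau)_+,\qquad\theta:=(\beta-1)/4,\qquad\gamma:=\theta a/2.
\]
By \eqref{eq:U} we can fix $M$ with $\EE_uU_M(u)\le\gamma/4$ for all $u$. Then fix an integer $K>8t_0$ with $C_2K^{2-p}\le a$ and $(M+1)(R+M)/K\le\gamma/2$. We discard four events, each of probability at most $C\eps_L(s,T)$.

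\smallskip
(i) \emph{$D_t>8t_0$ for some $t\in[s,s+T]$.} By Lemma~\ref{lem:debt} the probability is at most $(T+1)L^{-2}$.

\smallskip
(ii) \emph{$\Phi_{K+b(s-s_0)}(s_0)>a$.} This is impossible if $s_0=0$. Otherwise $s>\tau$, and \eqref{eq:mean} bounds the probability by $C\tau^{2-p}\le CL^{1/(p-1)}/L$.

\smallskip
(iii) \emph{$U_M(u)>\gamma/2$ for some $u\in[s_0,s+T)$.} By \eqref{eq:U} and Chebyshev's inequality the probability is at most $C(T+s\wedge\tau)/L$.

\smallskip
(iv) \emph{$S_t:=\sum_{u=s_0}^{t-1}\min\{\Delta_{K+b(t-1-u)}(u),\gamma\}>a$ for some $t\in[s,s+T]$.} Fix $t$. There are at most $2L$ summands, and they have nonpositive conditional means. By \eqref{eq:qv} their conditional second moments have deterministic bounds whose sum is at most
\[
 CL^{1/4}L^{-1/2}+C\sum_{L^{1/4}<i\le2L}\big(i^{-\beta}+(Li)^{-1}\big)\le CL^{-\theta}.
\]
As in \cite{Fr}, we use $e^{\lambda y}\le1+\lambda y+y^2e^{\lambda\gamma}/\gamma^2$ for $y\le\gamma$ and $\lambda>0$, which holds because $(e^y-1-y)/y^2$ is increasing. Choosing $e^{\lambda\gamma}=L^\theta$ and conditioning successively, we get $\EE e^{\lambda S_t}\le C$. Thus $\PP_\xi(S_t>a)\le CL^{-\theta a/\gamma}=CL^{-2}$, and (iv) has probability at most $C(T+1)L^{-2}$.

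\smallskip
Suppose that none of these events occurs, and let $t\in[s,s+T]$. By \eqref{eq:jump} the truncation in $S_t$ has no effect. Since $\Phi_\ell$ is nonincreasing in $\ell$, \eqref{eq:iter} gives $\Phi_K(t)\le3a$. Finally $D_t+1\le K$, so
\[
 (\eta_x(t)-h_x(t)-2K)_+\le(\zeta_x(t)-K)_+\le f_K(\zeta_x(t)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{teo:main}}

By Proposition~\ref{pro:high}, for each $j\in\N$ there is an integer $K_j$ such that $H_{K_j}(q)\le1/j$ and, whenever $\av\xi\le R$,
\begin{equation}
\label{eq:Hj}
 H_{2K_j}(Q_L(t))\le\frac1j+\av{(h(t)-K_j)_+}\qquad\text{for all }t\in[s,s+T],
\end{equation}
except with probability $C(j)\eps_L(s,T)$. Consider the decreasing sets
\[
 \mathcal A_J:=\big\{q'\colon|m_{q'}-r|\le1/J,\ H_{2K_j}(q')\le3/j\text{ for all }j\le J\big\},
\]
which all contain $q$. We claim that, for all large $J$,
\begin{equation}
\label{eq:attr}
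 \|F^tq'-\pi\|\le\delta/3\qquad(q'\in\mathcal A_J,\ t\ge J).
\end{equation}
If not, for infinitely many $J$ there are $q_J\in\mathcal A_J$ and $t_J\ge J$ violating \eqref{eq:attr}. As $\sum_{n>2K_j}\bar q_J(n)\le3/j$ for $J\ge j$, the sequence $\bar q_J$ is relatively compact in $\ell^1(\N)$. A subsequence of $q_J$ therefore converges in $W$ to a law with mean $r$, which contradicts stability. Fix $J$ satisfying \eqref{eq:attr} and $r+1/J\le R$.

Choose $\delta'\le\min\{\delta,1/J\}$ small enough for Theorem~\ref{teo:fin} with $\mathcal K=\{q\}$ and horizon $J$. Let $W(\rho_L(\xi),q)\le\delta'$. The case $s+T=0$ is trivial, so let $s+T\ge1$. The times $t<J$ contribute at most $C/L$ to \eqref{eq:main}. For the other times, note that for $j\le J$
\[
 \av{(h(t)-K_j)_+}\le H_{K_j}(\rho_L(\xi))\le2/j.
\]
Apply \eqref{eq:Hj}, for $j\le J$, on the interval $[(s-J)_+,s+T]$. It shows that $Q_L$ stays in $\mathcal A_J$ on this interval, except with probability $C(\eps_L(s,T)+J/L)$. By the Markov property and Theorem~\ref{teo:fin} applied to $\mathcal K_R$,
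\begin{equation}
\label{eq:restart}
 \PP_\xi\big(\|Q_L(t)-F^JQ_L(t-J)\|>\delta/3\big)\le C/L\qquad(t\ge J).
\end{equation}
Discard these events for all $t\ge J$ in $[s,s+T]$. The total discarded probability is at most $C\eps_L(s,T)$. On the remaining event, \eqref{eq:attr} for $Q_L(t-J)$ and for $q$ gives $\|Q_L(t)-F^tq\|\le\delta$. This proves part~1.

For part~2, start from any $\xi$ with $|\av\xi-r|\le1/J$ and take $t\ge J+RL/c$. Then $h(t-J)=0$, so \eqref{eq:Hj} gives $Q_L(t-J)\in\mathcal A_J$, except with probability $CL^{1/(p-1)}/L$. By \eqref{eq:attr} and \eqref{eq:restart}, $\PP_\xi(\|Q_L(t)-\pi\|>\delta)\le CL^{-(p-2)/(p-1)}$. It remains to integrate over $\xi$ with respect to the invariant measure.\qed

\section{Occupancy models and sharpness}
\label{sec:ex}

In the following examples the rule depends only on the number $n=L\alpha(q)$ of released balls, and we write $\mu^q=\mu_{\alpha(q)}$.

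\subsection{The classical statistics}

The Fermi-Dirac rule puts the balls in $n$ distinct uniformly chosen bins. The Maxwell-Boltzmann rule throws them independently and uniformly. The Bose-Einstein rule is uniform on the vectors of $\Z^L$ with sum $n$. Condition~\ref{con:pair} is proved for these rules in \cite[Section~3]{CP}. The law $\mu_\alpha$ is respectively Bernoulli, Poisson and geometric, with mean $\alpha$.

\begin{cor}
The conclusions of Theorem~\ref{teo:main} hold for every $p>2$ for the Maxwell-Boltzmann and Bose-Einstein rules at all densities $r>0$, and for the Fermi-Dirac rule at all densities $0<r<1$. In these cases the bound \eqref{eq:rate} holds with $\chi_L=L^{-1/2}$ for initial data as in Theorem~\ref{teo:rate}.
\end{cor}

\begin{proof}
In the Fermi-Dirac case $B_1\le1$. In the other two cases the $j$-th factorial moment of $B_1$ is $n(n-1)\cdots(n-j+1)$ times, respectively, $L^{-j}$ and $j!/(L(L+1)\cdots(L+j-1))$. It is thus at most $j!$, and Condition~\ref{con:mom}(a) holds for all $p$. Each $\mu_\alpha$ is a thinning of $\mu_1$, so Theorem~\ref{teo:stab} gives the other hypotheses of Theorem~\ref{teo:main}.

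Given $B_1=k$, the remaining bins follow the same statistics with $n-k$ balls. Each statistics can be generated by adding one ball at a time, using P\'olya's urn in the Bose-Einstein case. Hence $\PP(B_2\ge j\mid B_1=k)$ is nonincreasing in $k$, which implies \eqref{eq:nqd}.
\end{proof}

\subsection{Rare clumps}

Let $p\ge2$ and $k:=\lfloor L^{1/(p-1)}\rfloor$. The \emph{clumping rule} makes a Maxwell-Boltzmann step with probability $1-1/L$. Otherwise it divides the $n$ balls into $\lceil n/k\rceil$ packets whose sizes differ by at most one, and puts the packets in distinct uniformly chosen bins.

Condition~\ref{con:pair} holds with Poisson $\mu_\alpha$, since the rule has been changed with probability $1/L$. Packets have size at most $k$, so $\EE B_1^p\le C+k^{p-1}/L\le C+1$. The nonlinear process is the Maxwell-Boltzmann one. By Theorem~\ref{teo:stab} it is stable at every density $r$, and its limit $\pi$ is a fixed point with mean $r$. The finite chains are ergodic: Maxwell-Boltzmann steps lead from any state to the state with all balls in bin $1$, and can leave that state unchanged.

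\begin{teo}
Consider the clumping rule, let $r>0$, and let $W(\rho_L(\xi^L),\pi)\to0$. There are $\delta,c'>0$ with the following properties. If $p>2$, then for all large $L$ and all $s,T\in\Z$
\begin{equation}
\label{eq:low}
 \PP_{\xi^L}\Big(\max_{s\le t\le s+T}\|Q_L(t)-\pi\|>\delta\Big)\ge c'\min\{1,\eps_L(s,T)\}.
\end{equation}
If $p=2$, then $\sup_t\PP_{\xi^L}(\|Q_L(t)-\pi\|>\delta)\ge c'$ for all large $L$.
\end{teo}

Taking $T=0$ and $s\to\infty$ shows that part~2 of Theorem~\ref{teo:main} is sharp as well.

\begin{proof}
Let $a:=\alpha(\pi)/2>0$ and $w:=\lfloor ak/4\rfloor$. Choose $M\in\N$ with $\sum_{i\le M}i\pi(i)\ge r-a/8$, and put $\delta:=a/(5M)$. Take $L$ so large that $w>M$ and $\av{\xi^L}\le r+a/8$.

Let $A_u$ be the event that $\alpha_u\ge a$ and that the step from $u$ to $u+1$ uses packets. On $A_u$ we have $n/\lceil n/k\rceil\ge\min\{n,k/2\}\ge ak/2$, so each packet has at least $2w$ balls. For $u+1\le t\le u+1+w$, the load of each receiving bin is at least half the size of its packet. The bins with more than $M$ balls then hold at least $aL/2$ balls. Therefore
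\[
 M\|Q_L(t)-\pi\|\ge\sum_{i\le M}i\big(\pi(i)-Q_L(t)(i)\big)\ge a/4>M\delta.
\]
So the event in \eqref{eq:low} contains $A_u$ whenever $(s-1-w)_+\le u<s+T$. There are $T+\min\{s,w+1\}$ such times. Keep $yL$ of them, where $yL$ is the minimum of this number and $\lfloor L/2\rfloor$.

Suppose that $\sup_t\PP_{\xi^L}(\|Q_L(t)-\pi\|>\delta)\le1/2$. Since $\delta<a$, we have $\PP(A_u)\ge1/(2L)$. Also $\PP(A_u\cap A_v)\le L^{-2}$ for $u\ne v$. By Bonferroni's inequality the union of the events kept has probability at least $y/2-y^2/2\ge y/4$, which gives \eqref{eq:low}.

For $p>2$ the supposition holds for large $L$ by Theorem~\ref{teo:main}. For $p=2$, either it fails, and there is nothing to prove, or we use \eqref{eq:low} with $s=L$ and $T=0$.
\end{proof}

\subsection{A rule with two equilibria}

Let $g\colon[0,1]\to[1/6,1]$ be Lipschitz, with $g(1/2)=1$ and $g(3/4)=1/6$. With probability $1/L$ make a Maxwell-Boltzmann step. Otherwise let $j:=\lfloor ng(n/L)/2\rfloor$, and give two balls to each of $j$ bins and one ball to each of $n-2j$ other bins, all chosen uniformly.

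\begin{pro}
This rule satisfies Conditions~\ref{con:pair} and~\ref{con:mom} for all $p$ and $r$, but chaos does not propagate uniformly at density $1$.
\end{pro}

\begin{proof}
Comparing two draws with and without replacement gives Condition~\ref{con:pair}, with $\mu_\alpha$ supported on $\{0,1,2\}$, $\mu_\alpha(2)=\alpha g(\alpha)/2$ and $\mu_\alpha(1)=\alpha(1-g(\alpha))$. All moments are bounded and $\mu_\alpha(0)\ge1/12$. By \eqref{eq:PK} below, $F$ has fixed points $\pi_\alpha$ with mean $\alpha+\alpha g(\alpha)/(2-2\alpha)$. The distinct fixed points $\pi_{1/2}$ and $\pi_{3/4}$ both have mean $1$, so stability fails. The finite chains are ergodic as before, and Proposition~\ref{pro:nec} applies.
\end{proof}

\section{Equilibrium properties of the nonlinear process}
\label{sec:eq}

Throughout this section we assume Conditions~\ref{con:pair} and~\ref{con:mom}(a), and that $\mu^q=\mu_{\alpha(q)}$ depends only on $\alpha(q)$. By \cite[Theorem~4.5]{CP}, for $\alpha<1$ the queue $X\mapsto(X-1)_++B$, with $B\sim\mu_\alpha$, has a unique invariant law $\pi_\alpha$, and
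\begin{equation}
\label{eq:PK}
 \pi_\alpha(0)=1-\alpha,\qquad m_{\pi_\alpha}=\alpha+\frac{\sum_kk(k-1)\mu_\alpha(k)}{2(1-\alpha)}.
\end{equation}
In particular $F\pi_\alpha=\pi_\alpha$.

\begin{con}
\label{con:mon}
For each $k$, the map $\alpha\mapsto\bar\mu_\alpha(k)$ is nondecreasing on $[0,1]$.
\end{con}

We say that $(\mu_\alpha)$ is a \emph{thinning family} if $\mu_\alpha$ is obtained from $\mu_1$ by keeping each ball independently with probability $\alpha$. This is the setting of \cite[Conditions~4.1 and~4.8]{CP}, and it implies Condition~\ref{con:mon}.

Order preserving conservative maps are nonexpansive in $L^1$ \cite{CT}. We need an explicit form of this principle, in which discrepancies move like second class particles.

\begin{lemma}
\label{lem:ker}
Assume Condition~\ref{con:mon}. Let $q,q'$ have finite means, and put $\alpha:=\alpha(q)$, $\alpha':=\alpha(q')$. Define a probability on $\N$ by $\vartheta:=(\bar\mu_{\alpha'}-\bar\mu_\alpha)/(\alpha'-\alpha)$, or $\vartheta:=\delta_1$ if $\alpha=\alpha'$. Define a Markov kernel $P=P_{q',q}$ on $\N$ by
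\[
 P(1,\cdot):=q^-*\vartheta,\qquad P(n,\cdot):=\delta_{n-1}*\mu_{\alpha'}\quad(n\ge2).
\]
Then $\overline{Fq'}-\overline{Fq}=(\bar q'-\bar q)P$. In particular $W(Fq',Fq)\le W(q',q)$.
\end{lemma}

\begin{proof}
Monotonicity gives $\vartheta\ge0$, and $\vartheta$ has mass one because $\mu_\alpha$ has mean $\alpha$. Let $d:=\bar q'-\bar q$ and write
\[
 Fq'-Fq=\big((q')^--q^-\big)*\mu_{\alpha'}+q^-*(\mu_{\alpha'}-\mu_\alpha).
\]
If a signed measure $\sigma$ on $\Z$ has mass zero, its tail $\bar\sigma$ vanishes outside $\N$, and $\sigma*\mu$ has tail $\bar\sigma*\mu$ for any $\mu\in\cP$. On $\N$, the tail of $(q')^--q^-$ is $d(\cdot+1)$ and that of $\mu_{\alpha'}-\mu_\alpha$ is $d(1)\vartheta$. The identity follows.
\end{proof}

The next result extends \cite[Theorem~4.9]{CP}, which requires thinning, $r<1$ and an exponential moment of the initial law.

\begin{teo}
\label{teo:stab}
Assume Conditions~\ref{con:pair}, \ref{con:mom}(a) and~\ref{con:mon}. Let $r>0$, with $r<1$ if $\mu_1=\delta_1$. Then Condition~\ref{con:mom}(b) holds, and $F$ has a fixed point $\pi$ such that $W(F^tq,\pi)\to0$ for every $q$ with mean $r$. The nonlinear process is stable at density $r$, so Theorem~\ref{teo:main} applies.
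\end{teo}

\begin{proof}
If $\mu_1\ne\delta_1$, then $\mu_\alpha(0)\ge\mu_1(0)>0$, and the mean in \eqref{eq:PK} is continuous in $\alpha$ and goes from $0$ to $\infty$. If $\mu_1=\delta_1$, each $\mu_\alpha$ is Bernoulli and that mean equals $\alpha$. In both cases Condition~\ref{con:mom}(b) holds and some $\pi:=\pi_\alpha$ has mean $r$.

Let $m_q=r$. By \eqref{eq:empty}, from time $t_0$ on the arrivals of the nonlinear process are stochastically smaller than $\mu_{1-8c}$. A queue started at $n$ is at most $n$ plus the same queue started at $0$, and the latter is stochastically smaller than its invariant law. Thus $F^tq$ is dominated by $(F^{t_0}q)*\pi_{1-8c}$ for $t\ge t_0$. This law has finite mean, so the trajectory is relatively compact for $W$.

We now follow LaSalle's invariance argument. By Lemma~\ref{lem:ker}, $W(F^tq,\pi)$ decreases to some $w$, and a limit point $q_*$ of the trajectory satisfies $W(F^tq_*,\pi)=w$ for all $t$. Suppose that $w>0$. Put $d_t:=\overline{F^tq_*}-\bar\pi$ and $P_t:=P_{F^tq_*,\pi}$. Since $\sum_nd_0(n)=0$, its positive and negative parts $d_0^\pm$ are both nonzero. As the $\ell^1$ norm of $d_t$ is constant, no cancellation occurs: the measures $d_0^\pm P_0\cdots P_{t-1}$ have disjoint supports and equal $d_t^\pm$. Each charges the point $1$ at some time, because $P_t(n,n-1)\ge\kappa$ for $n\ge2$.

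If $\mu_\alpha$ is supported on $\{0,1\}$, so is $\pi$. Then $d_t(n)\ge0$ for $n\ge2$, and $d_t^-$ charges $1$ at all times, a contradiction. Otherwise the queue with arrivals $\mu_\alpha$ is irreducible on $\Z$. Then $\pi^-$ has full support and each $P_t(1,\cdot)$ charges all large integers. A measure that charges all large integers still does so at later times, by the downward steps. Hence $d_t^+$ and $d_t^-$ eventually overlap, again a contradiction.

Thus $w=0$. Stability follows from $W(F^{t_j}q_j,\pi)\le W(q_j,q)+W(F^{t_j}q,\pi)$.
\end{proof}

For thinning families we can quantify this argument and bound the mean error. For $d\colon\N\to\mathbb R$ let $|d|_j:=\sum_nn^j|d(n)|$. We use a coupling estimate of Foster-Lyapunov type.

\begin{lemma}
\label{lem:coup}
Let $P_0,P_1,\dots$ be Markov kernels on $\N$. Suppose that there are $\gamma,A>0$ such that, for all $i$ and $n$,
\[
 P_i(n,(n-1)\vee1)\ge\gamma,\qquad\sum_kP_i(n,k)k^j\le n^j-\gamma n^{j-1}+A\quad(j=2,3).
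\]
Then $|dP_0\cdots P_{u-1}|_0\le|\sum_nd(n)|+C(1+u)^{-2}|d|_3$ for all $u\ge0$, where $C$ depends only on $\gamma$ and $A$.
\end{lemma}

\begin{proof}
Run two independent chains $X,X'$ with these kernels from $x,x'$, and let $\sigma$ be the first time both are at $1$. Put $\omega:=\gamma^2/2$. From any pair other than $(1,1)$, the maximum of the two chains decreases by one with probability at least $\gamma^2$. So $\omega^{X\vee X'}$ is at least doubled in expectation. Outside $(1,1)$, the function $x^j+x'^j+\Lambda(1-\omega^{x\vee x'})$ therefore has drift at most
\[
 -\gamma(x^{j-1}+x'^{\,j-1})+2A-\Lambda\omega^{x\vee x'}\le-\tfrac\gamma2(x^{j-1}+x'^{\,j-1}),
\]
if $\Lambda$ is large enough. Consequently
\[
 \EE\sum_{i<\sigma}\big(X_i^{j-1}+(X'_i)^{j-1}\big)\le C(x^j+x'^j),
\]
and the same holds from any starting time. The case $j=2$ bounds the conditional mean of $\sigma-i$, on $\{i<\sigma\}$, by $C(X_i^2+(X'_i)^2)$. Since $\sigma^2\le2\sum_{i<\sigma}(\sigma-i)$, the case $j=3$ then gives $\EE\sigma^2\le C(x^3+x'^3)$. By the coupling inequality, $|(\delta_x-\delta_1)P_0\cdots P_{u-1}|_0\le Cx^3(1+u)^{-2}$. Now write $d=\sum_xd(x)(\delta_x-\delta_1)+(\sum_xd(x))\delta_1$.
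\end{proof}

\begin{teo}
\label{teo:rate}
In the setting of Theorem~\ref{teo:stab}, let $(\mu_\alpha)$ be a thinning family and let $p>9$. Let $q$ have mean $r$ and a finite $p$-th moment, and assume that $\sup_L\EE\av{\eta(0)^p}<\infty$. Then
\begin{equation}
\label{eq:rate}
 \sup_{t\ge0}\EE\|Q_L(t)-F^tq\|\le C\big(\EE\,W(Q_L(0),q)+\chi_L\big),
\end{equation}
with $\chi_L=L^{-1/2+2/(p-1)}$. One can take $\chi_L=L^{-1/2}$ if all the vectors $B$ of the rule satisfy
\begin{equation}
\label{eq:nqd}
 \PP(B_1\ge k,B_2\ge j)\le\PP(B_1\ge k)\,\PP(B_2\ge j)\qquad(k,j\in\N).
\end{equation}
\end{teo}

\begin{proof}
We may take $L$ large. The event $\av{\eta(0)}>R$ has probability at most $\EE W(Q_L(0),q)/(R-r)$. We discard it, and write $\EE'$ for expectation restricted to its complement.

\emph{Tails.} We have $\eta_x(t)\le\eta_x(0)+1+D_t+\zeta_x(t)$ and $f_K(z)\ge K\ind(z\ge2K)$. Lemma~\ref{lem:debt} and \eqref{eq:mean} thus give
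\begin{equation}
\label{eq:tail}
 \sup_t\EE'\,\overline{Q_L(t)}(n)\le Cn^{1-p}.
\end{equation}
The same bound holds for $FQ_L(t)$, by the moment bound on $\mu_\alpha$. It holds for $F^tq$ too: start from $\xi^{L,q}$ and let $L\to\infty$, using Theorem~\ref{teo:fin}.

\emph{One-step errors.} Let $e_{t+1}:=\overline{Q_L(t+1)}-\overline{FQ_L(t)}$. Both measures have the same mean, so $\sum_ne_{t+1}(n)=0$. We claim that
\begin{equation}
\label{eq:noise}
 \sup_{t\ge1}\EE'|e_t|_3\le C\chi_L.
\end{equation}
Lemma~\ref{lem:var} and the tail bounds give $\EE'|e_t(n)|\le C\min\{L^{-1/2},n^{1-p}\}$. Splitting the sum at $n=L^{1/(2p-2)}$ proves the claim in the general case. Under \eqref{eq:nqd}, $\overline{Q_L(t+1)}(n)$ is an average of indicators with nonpositive conditional covariances. Hence $\Var_te_{t+1}(n)\le L^{-1}\EE_t\overline{Q_L(t+1)}(n)$. Moreover $\EE'|\EE_te_{t+1}(n)|\le C\min\{L^{-1},n^{1-p}\}$, by Condition~\ref{con:pair} and the tail bounds. Thus $\EE'|e_{t+1}(n)|\le C(n^{1-p}/L)^{1/2}$, and the claim follows since $p>9$.

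\emph{Kernels.} Let $P_t:=P_{Q_L(t),F^tq}$. We check that, if $t\ge t_0$ is not crowded, $P_t$ satisfies the hypotheses of Lemma~\ref{lem:coup} with deterministic constants. For $n\ge2$ they follow from $\alpha_t\le1-4c$, which gives $\mu_{\alpha_t}(0)\ge4c$ and a mean increment at most $-4c$, and from the bound on the third moment of $\mu_{\alpha_t}$.

For $n=1$, let $\phi$ be the generating function of $\mu_1$, so that $\mu_\alpha(0)=\phi(1-\alpha)$. By \eqref{eq:empty}, either $\vartheta=\delta_1$ or $\vartheta(1)$ is the slope of a chord of $\phi$ over $[4c,1]$. Hence $P_t(1,1)\ge8c\,\phi'(4c)>0$. Next, for $\alpha<\alpha'$, let $Z_\alpha\le Z_{\alpha'}$ be coupled thinnings of $Z\sim\mu_1$. Then
\[
 \sum_kk^3\big(\bar\mu_{\alpha'}(k)-\bar\mu_\alpha(k)\big)\le\EE\big[Z^3(Z_{\alpha'}-Z_\alpha)\big]=(\alpha'-\alpha)\EE Z^4.
\]
So $\vartheta$ has a bounded third moment. The same is true of $F^tq$, and therefore of $P_t(1,\cdot)$.

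\emph{Conclusion.} Let $d_t:=\overline{Q_L(t)}-\overline{F^tq}$. By Lemma~\ref{lem:ker}, $d_{t+1}=d_tP_t+e_{t+1}$. With \eqref{eq:noise}, this gives $\EE'|d_t|_0\le\EE|d_0|_0+C\chi_L$ for $t\le t_0$.

For $t>t_0$ put $s:=\max\{t_0,t-\lceil L^{1/4}\rceil\}$. By \eqref{eq:crowd}, no time in $[s,t)$ is crowded, except with probability $CL^{-3/4}$. Outside this exceptional event we apply Lemma~\ref{lem:coup} to each realization of the kernels and obtain
\[
 |d_t|_0\le|d_sP_s\cdots P_{t-1}|_0+C\sum_{u=s+1}^t(1+t-u)^{-2}|e_u|_3.
\]
If $s=t_0$, the first term is at most $|d_{t_0}|_0$. Otherwise it is at most $|d_0|_0+CL^{-1/2}|d_s|_3$, by Lemma~\ref{lem:coup} and $\sum_nd_s(n)=\sum_nd_0(n)$. The tail bounds give $\EE'|d_s|_3\le C$. Since $\|Q_L(t)-F^tq\|\le\min\{1,|d_t|_0\}$ and $|d_0|_0=W(Q_L(0),q)$, the theorem follows from \eqref{eq:noise}.
\end{proof}

\end{document}
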